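# How Far Can Aggregating Experts' Advice Boost the Exponential Gradient Strategy? Tight Bounds for Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A natural way to strengthen the Exponential Gradient (EG) portfolio strategy is to run it with many learning rates and aggregate the resulting advice. The usual analysis shows only that the aggregate keeps up with its best expert. We determine the order of the smallest regret against the best constant rebalanced portfolio that *any* aggregation rule can guarantee over $n$ periods with bounded price relatives. With two assets, it is $\Theta((n\ln^{k-1}n)^{1/(k+1)})$ for $k$ learning rates and $\Theta(\ln^2 n)$ for unlimited learning rates, although the best expert in hindsight can have regret $\Omega(\sqrt n)$. With $m\ge3$ assets, it is $\Theta(\sqrt{n\ln m})$, which a single EG expert already attains. This lower bound holds even for a rule that sees each period's prices before choosing its weights. With many assets and price moves of at most 10%, no rule improves even the leading constant of a single expert by 1%.

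**Keywords** Online portfolio selection · Universal portfolio · Online expert advice · Exponential gradient · Minimax regret

## 1 Introduction

The portfolio model of Markowitz (1952) needs a distribution for asset returns. Cover (1991) showed that an investor can do without one: his universal portfolio trails the best constant rebalanced portfolio (BCRP) by only $O(\ln n)$ in logarithmic wealth on every price sequence. The EG($\eta$) strategy of Helmbold et al. (1998) is much simpler. However, it needs a learning rate $\eta$, and its guarantee in bounded markets is only $O(\sqrt n)$.

Yang et al. (2020) proposed to boost EG by treating its runs with different learning rates as experts. Their strategy WAEG combines these experts by the Weak Aggregating Algorithm, and they proved that it has the growth rate of the best one. This leaves open whether aggregation can improve on EG. An aggregation rule is not limited by its best expert, because it can trust different experts at different times. Together the experts might contain enough information to match Cover's strategy.

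In this paper we answer this question for all aggregation rules at once. Table 1 gives the results. Each entry consists of an upper bound and a matching lower bound.

**Table 1** Optimal worst-case regret of aggregation over EG experts, for large $n$

| Assets | Learning rates | Order of regret | Proved in |
|---|---|---|---|
| $m=2$ | $k$, fixed | $(n\ln^{k-1}n)^{1/(k+1)}$ | Theorems 1, 2 |
| $m=2$ | unlimited | $\ln^2n$ | Theorems 1, 2 |
| $m\ge3$ | any number | $\sqrt{n\ln m}$ | Lemma 1, Theorems 3, 4 |

With two assets, every additional expert improves the exponent, and the improvement stops exactly one logarithmic factor short of Cover's rate. With three assets the improvement disappears. There is a single market in which every EG expert loses money in every period while a constant rebalanced portfolio loses nothing. The same market defeats restarted experts and experts based on the logarithmic barrier or the Tsallis entropies. For many assets we also find the leading constant, up to a factor that tends to one with small price moves.

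Section 2 states the problem, and Section 3 describes the benchmarks and earlier work. Section 4 constructs and analyzes the optimal rule for two assets. Section 5 proves the lower bounds as the numbers of experts and assets vary. Section 6 concludes.

## 2 Problem Setting

There are $m\ge2$ assets and $n\ge3$ periods. Fix $a\in(0,1)$. A market is a sequence of price relative vectors $\mathbf x_t\in[1-a,1+a]^m$. Up to rescaling, this is the boundedness assumption in Theorem 1 of Yang et al. (2020). An online strategy chooses a portfolio $\mathbf b_t$ in the simplex $\Delta_m$ from $\mathbf x_1,\dots,\mathbf x_{t-1}$. Its regret is

$$\mathrm{Reg}_n=\max_{\mathbf u\in\Delta_m}\sum_{t=1}^n\ln(\mathbf u\cdot\mathbf x_t)-\sum_{t=1}^n\ln(\mathbf b_t\cdot\mathbf x_t).$$

The expert EG($\eta$) starts from the uniform portfolio and updates by

$$b_{t+1,i}(\eta)\propto b_{t,i}(\eta)\exp\Big(\frac{\eta x_{t,i}}{\mathbf b_t(\eta)\cdot\mathbf x_t}\Big).$$

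For $H\subseteq(0,\infty)$, an **$H$-aggregator** is any online strategy whose portfolio $\mathbf b_t$ always lies in the closed convex hull of $\{\mathbf b_t(\eta):\eta\in H\}$. Its weights may depend on $n$, $a$ and all past prices, with no limit on computation. WAEG is one example. Define

$$V_n(m,H)=\inf_{H\text{-aggregators}}\ \sup_{\text{markets}}\mathrm{Reg}_n,$$

$$V_n^{(k)}(m)=\inf_{1\le|H|\le k}V_n(m,H),\qquad V_n(m)=V_n(m,(0,\infty)).$$

We write $K=\ln n$. The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line. Decreasing $a$ shrinks the set of markets, so in all lower bounds we assume $a\le1/10$.

## 3 Related Works

### 3.1 Benchmarks

An unrestricted strategy can guarantee regret $\frac{m-1}{2}\ln n+O(1)$ (Ordentlich and Cover 1998). All our lower bounds are therefore caused by the restriction to the experts' advice.

The second benchmark is a single EG expert. The following bound is the argument of Helmbold et al. (1998) with the variance estimated sharply.

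**Lemma 1** *For fixed $m$, EG($\eta$) with $\eta=\sqrt{2(1-a^2)\ln m/(a^2n)}$ guarantees*

$$\mathrm{Reg}_n\le(1+o(1))\frac{a}{\sqrt{1-a^2}}\sqrt{2n\ln m}.$$

*Proof* Put $\mu=\mathbf b_t\cdot\mathbf x_t$ and $y_i=x_{t,i}/\mu-1$. Then $|y_i|\le C$, $\sum_ib_{t,i}y_i=0$, and

$$\sum_ib_{t,i}y_i^2\le\frac{(1+a-\mu)(\mu-1+a)}{\mu^2}\le\frac{a^2}{1-a^2}.$$

Writing $D$ for relative entropy, we have

$$\eta\ln\frac{\mathbf u\cdot\mathbf x_t}{\mu}\le\eta\,\mathbf u\cdot\mathbf y=D(\mathbf u\|\mathbf b_t)-D(\mathbf u\|\mathbf b_{t+1})+\ln\sum_ib_{t,i}e^{\eta y_i}.$$

The last term is at most $\eta^2e^{C\eta}a^2/(2(1-a^2))$. Sum over $t$ and use $D(\mathbf u\|\mathbf b_1)\le\ln m$. □

### 3.2 Existing Works

Zhang and Yang (2017) applied the Weak Aggregating Algorithm of Kalnishkan and Vyugin (2008) to static experts. Yang et al. (2020) applied it to EG experts and obtained regret $O(\sqrt n)$ against the best expert in bounded markets. Multiple learning rates are also used by Koolen et al. (2014) and in MetaGrad (van Erven and Koolen 2016). MetaGrad achieves logarithmic regret, but with second-order experts.

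The known lower bounds concern other questions. Orseau et al. (2017) showed that a single EG run can fail in unbounded markets, where Tsai et al. (2023) later improved the guarantee for smoothed EG. Neyman and Roughgarden (2023) proved a $\sqrt n$ lower bound for a single constant-rate mirror descent run in logarithmic pooling.

The closest work is that of Gravin et al. (2017). They proved lower bounds for multiplicative weights whose learning rate is drawn from a time-dependent distribution. Their gains are linear, so regret of order $\sqrt n$ is unavoidable for every algorithm, and the issue is the constant. Here the unrestricted regret is logarithmic and the weights may react to the data, so the order itself is in question. We know of no earlier determination of any entry of Table 1.

We borrow several ideas. Our alternating markets build on the looping adversary of Gravin et al. (2017). The Gaussian profile in Theorem 4 is a deterministic counterpart of the random-walk lower bound of Cesa-Bianchi et al. (1997). That switching between learners can beat each of them is the catch-up phenomenon of van Erven et al. (2012). Geometrically decreasing step sizes are familiar in stochastic optimization (Ge et al. 2019). There a single iterate is carried from one step size to the next, whereas an aggregator must accept whatever portfolio the next expert holds.

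### 3.3 Aggregating by Switching

We use a standard switching mixture (Singer 1997; Herbster and Warmuth 1998; Vovk 1999). Given $k$ ordered experts, a *relay* is a sequence $j_1,\dots,j_n$ in $\{1,\dots,k\}$ with $j_1=1$ and $j_{t+1}\in\{j_t,j_t+1\}$.

**Algorithm 1** Relay aggregation

1. Initialize $(p_1,\dots,p_k)=(1,0,\dots,0)$.
2. For $t=1,\dots,n$:
   - Invest in $\mathbf b_t=\sum_jp_j\mathbf b_t(\eta_j)$ and receive $\mathbf x_t$.
   - Multiply each $p_j$ by $(\mathbf b_t(\eta_j)\cdot\mathbf x_t)/(\mathbf b_t\cdot\mathbf x_t)$.
   - Simultaneously for all $j<k$, move the fraction $1/n$ of $p_j$ to $p_{j+1}$.

**Lemma 2** *The logarithmic wealth of Algorithm 1 is at least that of any relay minus $(k-1)K+1$.*

*Proof* By induction on $t$, its wealth is the expected wealth of a random relay that advances with probability $1/n$ per period until it reaches $k$. Each relay has probability at least $n^{-(k-1)}(1-1/n)^{n-1}\ge n^{-(k-1)}/e$. □

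## 4 RAEG Strategy

### 4.1 Formulation

Let $m=2$ and choose learning rates with

$$\eta_1\le1,\qquad \eta_{j+1}\le\eta_j/2,\qquad \eta_k\ge1/n.\tag{1}$$

We call Algorithm 1 with these experts *Relay Aggregating Exponential Gradient* (RAEG). It takes $O(k)$ operations per period.

Identify a portfolio with its weight $b$ on asset 1. Put

$$\xi_t=x_{t,1}-x_{t,2},\qquad f_t(b)=\ln(x_{t,2}+b\xi_t),\qquad g_t=f_t'.$$

On $[0,1]$ we have $|g_t|\le C|\xi_t|$ and $c\xi_t^2\le-g_t'\le C\xi_t^2$. The logit $\theta_t(\eta)=\ln\frac{b_t(\eta)}{1-b_t(\eta)}$ satisfies

$$\theta_1(\eta)=0,\qquad\theta_{t+1}(\eta)=\theta_t(\eta)+\eta g_t(b_t(\eta)).$$

### 4.2 Competitive Analysis

Fix a market, and let $u$ be its BCRP. By symmetry assume $u\le1/2$. With $\mathrm{Ent}(u)\ge0$ the binary entropy, define

$$P_t(\eta)=\frac{D(u\|b_t(\eta))}{\eta}=\frac{\ln(1+e^{\theta_t(\eta)})-u\theta_t(\eta)-\mathrm{Ent}(u)}{\eta}\ge0.$$

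**Lemma 3** *There is $\kappa>0$, depending only on $a$, such that for $\eta\le1$,*

$$f_t(u)-f_t(b_t(\eta))\le P_t(\eta)-P_{t+1}(\eta)+C\eta(u+\eta)\xi_t^2-\kappa(b_t(\eta)-u)^2\xi_t^2.$$

*Proof* Write $b=b_t(\eta)$ and $z=\eta g_t(b)$. Since $|z|\le C$,

$$\eta(P_{t+1}-P_t)=\ln(1+b(e^z-1))-uz\le(b-u)z+Cbz^2.$$

The lower bound on $-g_t'$ gives $f_t(u)-f_t(b)\le g_t(b)(u-b)-2\kappa(b-u)^2\xi_t^2$ for some $\kappa>0$. Hence

$$f_t(u)-f_t(b)\le P_t-P_{t+1}+C\eta b\xi_t^2-2\kappa(b-u)^2\xi_t^2.$$

Finally, use $b\le u+|b-u|$ and $C\eta|b-u|\le\kappa(b-u)^2+C^2\eta^2/(4\kappa)$. □

A switch between two experts costs the difference of their potentials. Each potential can be very large when its expert is near a vertex, but the difference is controlled.

**Lemma 4** *Let $0<\eta'\le\eta\le1$, $t\le n$ and $e_t=|b_t(\eta')-u|$. For a constant $C_0\ge1$ depending only on $a$,*

$$\eta'(P_t(\eta')-P_t(\eta))\le C_0K(u+e_t).\tag{2}$$

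*If $e_t\le u/2$, the left side is also at most $8e_t^2/u$.*

*Proof* Drop the index $t$, and use primes for the expert $\eta'$. The last claim follows from $D(u\|b')\le(b'-u)^2/(b'(1-b'))$.

Put $y=\theta/\eta$ and $y'=\theta'/\eta'$. The difference $y'-y$ starts at zero and changes by $g_t(b')-g_t(b)\le C$ per period. If $y'-y>2K/\eta'$, then $\theta'>K$ or $\theta<-K$. In either case $b-b'<1/n$, so the change is at most $C/n$. Thus $y'-y\le2K/\eta'+C$ throughout. The symmetric argument gives

$$|y'-y|\le CK/\eta'.$$

Let $\rho(y)=y_+-uy$. Since $\ln(1+e^\theta)=\theta_++\ln(1+e^{-|\theta|})$ and $\eta'\le\eta$,

$$P'-P\le\rho(y')-\rho(y)+e^{-|\theta'|}/\eta'.$$

The convex function $\rho$ has a subgradient at $y'$ of absolute value $u$ if $y'\le0$, and at most $1\le2b'$ otherwise. Also $e^{-|\theta'|}\le2b'$. Therefore $\eta'(P'-P)\le CK(u+b')$, which implies (2). □

**Theorem 1** *For two assets and learning rates satisfying (1), RAEG guarantees*

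$$\mathrm{Reg}_n\le C\Big(\frac1{\eta_1}+\ln n\sum_{j=1}^{k-1}\frac{\eta_j}{\eta_{j+1}}+n\eta_k\Big).\tag{3}$$

*Proof* By Lemma 2 it suffices to find, in hindsight, a relay satisfying (3). Define the clock $v_t=\sum_{s<t}\xi_s^2$. For $j<k$ and a large constant $\Lambda$, put

$$L_j=\frac{\Lambda K}{\eta_{j+1}(u+\eta_j)},\qquad I_j=\{t\le n:L_j\le v_t<2L_j\}.$$

By (1), $L_{j+1}\ge2L_j$, so these windows are disjoint and ordered. Call $I_j$ complete if $v_{n+1}\ge2L_j$. In that case $\sum_{t\in I_j}\xi_t^2\ge L_j-4$.

*Every complete window contains a cheap switching time.* Fix a complete $I_j$. Write $\eta=\eta_j$, $\eta'=\eta_{j+1}$, $w=u+\eta$ and $B=3C_0$, and let $e_t$ be as in Lemma 4. Put

$$Y_t=BK\eta+\kappa\eta'\sum_{s\in I_j,\ s\ge t}e_s^2\xi_s^2.$$

We claim that some $\tau_j\in I_j$ satisfies

$$\eta'(P_{\tau_j}(\eta')-P_{\tau_j}(\eta))\le Y_{\tau_j}.\tag{4}$$

Suppose not. Then (2) gives $BK\eta\le Y_t\le BK$ on $I_j$, and each $t\in I_j$ falls into one of two cases.

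- If $e_t\le u/2$, then $3\eta\le Y_t<8e_t^2/u\le2u$. Hence $w\le2u$ and $e_t^2\ge wY_t/16$.
- If $e_t>u/2$, then (2) gives $Y_t<BKe_t$. Hence $e_t>\eta$, so $w<3e_t$ and $e_t^2\ge c(w+Y_t/K)^2$.

Thus $Y_t-Y_{t+1}\ge c\eta'F(Y_t)\xi_t^2$, where $F(y)=\min\{wy,(w+y/K)^2\}$ is increasing. It follows that

$$c\eta'\sum_{t\in I_j}\xi_t^2\le\int_{BK\eta}^{BK}\frac{dy}{F(y)}\le\frac{\ln(1/\eta)}w+\frac Kw\le\frac{2K}w.$$

Here $c$ does not depend on $\Lambda$, and $K/(\eta'w)\ge2/3$. For large $\Lambda$ this contradicts completeness, which proves (4).

*The relay.* Switch from expert $j$ to expert $j+1$ at time $\tau_j$ for every complete window, and sum Lemma 3 along this relay.

The initial potential is at most $(\ln2)/\eta_1$, and the final one is nonnegative. Expert $j+1$ is followed from $\tau_j$ at least to the end of $I_j$. By (4), the potential jump at $\tau_j$ and the negative terms on this part of $I_j$ together contribute at most $BK\eta_j/\eta_{j+1}$.

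An expert $j<k$ is followed for clock time at most $2L_j$. Its positive terms therefore sum to at most $C\eta_j(u+\eta_j)L_j\le CK\eta_j/\eta_{j+1}$. Those of expert $k$ sum to at most $Cn\eta_k$. Adding these contributions gives (3). □

No comparison with the best expert could give Theorem 1. To see this, let $a\le1/10$ and consider the markets

$$\mathbf x_t=(1+\xi_t/3,\ 1-2\xi_t/3),\qquad|\xi_t|\le a.\tag{5}$$

The portfolio $b$ returns $1+(b-2/3)\xi_t$, so the constant portfolio $2/3$ keeps wealth 1.

**Proposition 1** *For large $n$, there is one two-asset market on which every EG($\eta$), $\eta>0$, has regret at least $c\sqrt n$.*

*Proof* In (5) take $\xi_t=a,-a,a,-a,\dots$, with $\xi_n=0$ if $n$ is odd. For odd $t<n$ we have $b_{t+1}>b_t$. The logarithmic return over periods $t,t+1$ is at most

$$-a(b_{t+1}-b_t)-a^2(b_t-2/3)^2/3.$$

This is at most $-c$ if $|b_t-2/3|\ge1/12$, and at most $-c\min\{\eta,1\}$ otherwise. That settles the case $\eta\ge n^{-1/2}$. If $\eta<n^{-1/2}$, then $\theta_t\le1/5$, and hence $b_t<7/12$, for all $t\le\sqrt n$. □

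## 5 Sensitivity Analysis

We now prove how the optimal regret depends on the numbers of experts and assets.

### 5.1 Regret with Varying Numbers of Experts

**Theorem 2** *As $n\to\infty$,*

$$V_n(2)=\Theta(\ln^2n),\qquad V_n^{(k)}(2)=\Theta\big((n\ln^{k-1}n)^{1/(k+1)}\big)\quad\text{for each fixed }k\ge1.$$

*The implied constants depend only on $a$ and, in the second statement, on $k$.*

The lower bounds use a market of fair coin tosses, except that asset 1 rises with certainty when all experts hold too little of it. The aggregator can foresee these periods but cannot profit from them. The main task is to show that they occur often.

We use (5) with $\xi_t=\pm a$. Let $\theta_*=\ln2$ be the logit of $2/3$, and put $G_t(\theta)=g_t(e^\theta/(1+e^\theta))$. Since $g_t(b)=\xi_t/(1+(b-2/3)\xi_t)$, the function $G_t$ is decreasing and 1-Lipschitz, and it has the sign of $\xi_t$. Moreover, for some $c_0\in(0,1]$ depending only on $a$,

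$$a/2\le|G_t|\le1,\qquad G_t(\theta_*)=\xi_t,\qquad G_t(\theta_*+z)\le\xi_t-c_0\min\{z,1\}\quad(z\ge0).\tag{6}$$

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{-a,a\}$. A random market is *admissible for $H$* if it has the following form. Each period is declared, on the basis of the past, either *free*, with $\xi_t=\zeta_t$, or *forced*, with $\xi_t=a$. A period may be forced only if $\theta_t(\eta)\le\theta_*$ for all $\eta\in H$.

In such a market, every $H$-aggregator has expected logarithmic return at most zero in every period. For free periods this is Jensen's inequality.

**Lemma 5** *There is $\beta_*>0$, depending only on $a$, with the following property. Let $0<\beta\le\beta_*$, let $T\ge4/\beta$ be an integer, and put*

$$\varepsilon=\sqrt\beta,\qquad\gamma=\frac{\ln(1/\beta)}{16T},\qquad H=(0,\gamma]\cup[\beta,\infty).$$

*Take an admissible market of length $T$ that always has at most $5\varepsilon T$ forced periods. Extend it to $(T,2T]$ by forcing the first $\lceil\varepsilon T\rceil$ periods in which $\theta_t(\eta)\le\theta_*-\varepsilon$ for all $\eta\in H$, or all such periods if there are fewer. Then every $H$-aggregator has expected logarithmic return at most $-c\beta T$ over $(T,2T]$.*

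*Proof* Each newly forced period has logarithmic return at most $-c\varepsilon$. It suffices to show that the expected number of these periods is at least $c\varepsilon T$.

*Step 1: the slow experts stay below $\theta_*-\varepsilon$.* Let $\mathcal E$ be the event that $|\sum_{s\le t}\zeta_s|\le\beta^{3/8}T$ for all $t\le2T$. Kolmogorov's inequality gives $\Pr(\mathcal E^c)\le\beta^{1/4}$. At most $7\varepsilon T$ periods are forced in total, so on $\mathcal E$ all partial sums of $\xi_t$ are at most $3\beta^{3/8}T$ in absolute value.

Let $\eta\le\gamma$, and note that $\gamma\le1/2$. The gap $z_t=\theta_*-\theta_t(\eta)$ satisfies

$$z_{t+1}=(1-\eta\alpha_t)z_t-\eta\xi_t\quad\text{for some }\alpha_t\in[0,1].$$

Unroll this recursion. The coefficient of $z_1=\ln2$ is at least $e^{-4\gamma T}=\beta^{1/4}$. The coefficients of the terms $-\eta\xi_s$ lie in $[0,1]$ and increase with $s$. Summation by parts therefore gives, on $\mathcal E$ and for $t\le2T$,

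$$z_t\ge\beta^{1/4}\ln2-6\gamma\beta^{3/8}T\ge\beta^{1/4}\ln2-\beta^{3/8}\ln(1/\beta)\ge\varepsilon,$$

provided $\beta_*$ is small.

*Step 2: the fast experts are rarely far above $\theta_*$.* Put

$$Y_t=\sup_{\eta\ge\beta}\frac{(\theta_t(\eta)-\theta_*)_+}{\eta}.$$

Apply (6) separately to experts below and above $\theta_*$. Since $y-c_0\min\{\beta y,1\}$ increases with $y$,

$$Y_{t+1}\le\max\{1,\ Y_t+\xi_t-c_0\min\{\beta Y_t,1\}\}.$$

In free periods $\xi_t$ has conditional mean zero, and in forced periods $Y_t=0$. Hence

$$\mathbb EY_{t+1}^2\le\mathbb EY_t^2-2c_0\,\mathbb E\min\{\beta Y_t^2,Y_t\}+3.$$

As $Y_1=0$, this gives $\sum_{t\le2T}\mathbb E\min\{\beta Y_t^2,Y_t\}\le3T/c_0$. With $A=24/c_0$, Markov's inequality yields

$$\sum_{t\le2T}\Pr(Y_t>A/\varepsilon)\le T/8.\tag{7}$$

*Step 3: all fast experts often come close to $\theta_*-\varepsilon$ or lie below it.* Put

$$Z_t=\sup_{\eta\ge\beta}\frac{(\theta_t(\eta)-\theta_*+\varepsilon)_+}{\eta}\le Y_t+\frac1\varepsilon,$$

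and call period $t$ *low* if $Z_t\le2$. From $G_t(\theta_*-\varepsilon)\le\xi_t+\varepsilon$ we get $Z_{t+1}\le\max\{1,Z_t+\xi_t+\varepsilon\}$. Every forced period in $(T,2T]$ has $Z_t=0$. On this interval it follows that

$$Z_{t+1}\le Z_t+\zeta_t+\varepsilon+2\cdot\mathbf 1\{t\text{ is low}\}.\tag{8}$$

Let $W=\lfloor1/\beta\rfloor\le T/4$. Call $s\in(T,3T/2]$ *good* if

$$Y_s\le A/\varepsilon\qquad\text{and}\qquad\zeta_s+\dots+\zeta_{s+W-1}\le-(A+4)/\varepsilon.$$

These two events are independent. For small $\beta_*$, the central limit theorem shows that the second has probability at least some $p>0$ depending only on $a$. By (7), the number $X$ of good times satisfies $\mathbb EX\ge pT/4$.

If $s$ is good, summing (8) and using $Z_{s+W}\ge0$ shows that $[s,s+W)$ contains at least $1/\varepsilon$ low periods. Each period lies in at most $W\le\varepsilon^{-2}$ such windows. Thus $(T,7T/4]$ contains at least $\varepsilon X$ low periods.

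*Step 4: low periods lead to forced periods.* Let $J=\lceil4/a\rceil$, which is at most $T/4$ for small $\beta_*$. Mark the first $\lceil\varepsilon T\rceil$ low periods of $(T,7T/4]$, or all of them if there are fewer. At least $\varepsilon X$ periods are marked, since $X\le T$.

Let $U$ count the marked $t$ with $\zeta_t=\dots=\zeta_{t+J-1}=-a$. Whether $t$ is marked depends only on the past, so

$$\mathbb EU\ge2^{-J}p\varepsilon T/4,\qquad U\le2\varepsilon T.$$

If $\xi_t=-a$, then (6) gives $Z_{t+1}\le(Z_t-a/2)_+$. So for every $t$ counted by $U$, the process $Z$ vanishes somewhere in $[t,t+J]$. Hence $Z$ has at least $U/(J+1)$ zeros in $(T,2T]$.

On $\mathcal E$, Step 1 shows that each zero is forced until the quota is reached. The expected number of forced periods is therefore at least

$$\frac{\mathbb EU-2\varepsilon T\beta^{1/4}}{J+1}\ge c\varepsilon T$$

for small $\beta_*$. □

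*Proof of Theorem 2* Put $R=(nK^{k-1})^{1/(k+1)}$.

*Upper bounds.* Theorem 1 with $\eta_j=2^{1-j}$ for $j\le\lfloor\log_2n\rfloor+1$ gives $O(K^2)$. For fixed $k$, take $\eta_j=R^{-1}(K/R)^{j-1}$. Then $\eta_k=R/n$, condition (1) holds for large $n$, and (3) equals $C(k+1)R$.

*Lower bound for unlimited rates.* Apply Lemma 5 successively to all powers of two $T\in[\sqrt n,n/2]$, with $\beta=K/(100T)$. Leave all other periods free.

For large $n$ we have $\beta\le\beta_*$, $\beta T\ge4$ and $\ln(1/\beta)\ge K/3$. Thus $\gamma\ge\beta$ and $H=(0,\infty)$. The quantity $\varepsilon T$ grows by the factor $\sqrt2$ from block to block, so the earlier blocks contain at most $5\varepsilon T$ forced periods.

There are at least $cK$ blocks, and each costs at least $cK$ in expectation against the constant portfolio $2/3$. Hence $V_n(2)\ge cK^2$.

*Lower bound for $k$ rates.* Put $\beta_i=R^{-1}(K/R)^i$. One of the $k+1$ disjoint intervals

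$$(\beta_0,\infty),\ (\beta_1,\beta_0],\ \dots,\ (\beta_k,\beta_{k-1}]$$

contains none of the given rates.

If it is the first, take $\xi_t=a$ throughout. All logits are at most 1 for $t\le R$. The aggregator loses a constant to asset 1 in each of these periods and never gains on it. Its regret is at least $cR$.

If it is $(\beta_i,\beta_{i-1}]$, put $\beta=\beta_{i-1}$ and $T=\lfloor R/(16(k+1)\beta)\rfloor$. Since $R/n\le\beta\le1/R$, we have $2T\le n$ and

$$\beta_iT\le\frac{K}{16(k+1)}\le\frac{\ln(1/\beta)}{16}.$$

So all given rates lie in the set $H$ of Lemma 5. Leaving all periods outside $(T,2T]$ free, we get expected regret at least $c\beta T\ge cR/(k+1)$ for large $n$. □

**Remark** Take $\beta$ fixed and $T=\lfloor n/2\rfloor$ in Lemma 5. It shows that a pool of rates bounded away from zero has linear worst-case regret under every aggregation rule. This applies to the pool $\{0.01,\dots,0.2\}$ used in the experiments of Yang et al. (2020). Universality requires rates that shrink with the horizon.

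### 5.2 Regret with Varying Numbers of Assets

For three or more assets we treat a larger family of experts. A *link* is an increasing convex bijection $\psi:(-\infty,\bar z)\to(0,\infty)$, where $\bar z\le\infty$. The expert $(\psi,\eta,t_0)$ starts in period $t_0$ with score vector $\boldsymbol\theta_{t_0}=\mathbf0$ and uses

$$b_{t,i}=\psi(\theta_{t,i}-\chi_t),\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\frac{\eta\,\mathbf x_t}{\mathbf b_t\cdot\mathbf x_t}.$$

Here $\chi_t$ is the unique number that makes the weights sum to one. The link $e^z$ gives EG. The link $-1/z$ gives mirror descent with the logarithmic barrier, and $(-z)^{-q}$ with $q>1$ gives the Tsallis entropies. The starting time $t_0$ covers restarts and sliding windows.

**Theorem 3** *Let $m\ge3$ and $a\le1/10$. For every $n$ there is a market in which a constant rebalanced portfolio returns 1 in every period, while every expert $(\psi,\eta,t_0)$ returns at most $1-a/(41\sqrt n)$ in every period $t\ge t_0$. Every rule that aggregates these experts therefore has regret at least $a\sqrt n/41$, even if it sees $\mathbf x_t$ before choosing its weights.*

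*Proof* Two assets oscillate with slowly growing amplitude, which hurts fast experts. The other assets decline slowly, which hurts slow experts. Put $\delta=1/(5\sqrt n)$ and $a_t=a(1+1/n)^{t-n}\in[a/e,a]$, and let

$$\mathbf x_t=\big(1+(-1)^ta_t,\ 1-(-1)^ta_t,\ 1-\delta a_t,\dots,1-\delta a_t\big).$$

The portfolio $(1/2,1/2,0,\dots,0)$ always returns 1.

Fix an expert. In period $t$, let $p_t$ be its weight on the oscillating asset that falls, $q_t$ its weight on the one that rises, and $r_t$ its weight on each other asset. Up to a common shift, write the corresponding scores as $z_t,-z_t,-\lambda_t$. The expert returns $1-a_t\ell_t$, where

$$\ell_t=p_t-q_t+\delta(m-2)r_t=\delta+(1-\delta)p_t-(1+\delta)q_t\le1.\tag{9}$$

With $s_t=\eta a_t/(1-a_t\ell_t)>0$, the update is

$$z_{t+1}=s_t-z_t,\qquad\lambda_{t+1}=\lambda_t+\delta s_t,\qquad z_{t_0}=\lambda_{t_0}=0.$$

We first show that

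$$z_t\ge\delta\lambda_t\quad\Longrightarrow\quad\ell_t\ge\delta(m-2)/m.\tag{10}$$

Drop the index $t$. Since $z\ge0$, we have $p\ge q$. Since $1-mr=p+q-2r$, it suffices to prove $p+q-2r\le(p-q)/\delta$. This is clear if $q\le r$. Otherwise $\lambda>z>0$, and convexity of $\psi$ gives

$$\frac{q-r}{\lambda-z}\le\frac{p-q}{2z}.$$

Hence $p+q-2r\le(p-q)\lambda/z\le(p-q)/\delta$, which proves (10).

Next we prove $z_t\ge\delta\lambda_t$ by induction. It holds at $t_0$ and $t_0+1$. Suppose it holds up to $t+1$, where $t+2\le n$. By (9) and (10),

$$\eta a_i\le s_i\le\eta a_i/0.9\qquad(t_0\le i\le t+1).\tag{11}$$

We use the identity $z_{t+2}=z_t+s_{t+1}-s_t$ in two cases.

*Case $z_t\ge s_t/4$.* By (11), $s_{t+1}\ge0.9s_t$, so $z_{t+2}\ge0.15s_t$. Also $s_i\le3s_t$ for $i\le t+1$. Thus $\delta\lambda_{t+2}\le3\delta^2ns_t=0.12s_t\le z_{t+2}$.

*Case $z_t<s_t/4$.* Now $z_{t+1}-z_t>s_t/2\ge\lambda_{t+1}-\lambda_t$. Among the three scores $z,-z,-\lambda$, the first has the largest increment and the second has the smallest. The increment of the normalizer lies between these two, since otherwise all weights would rise or all would fall.

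Therefore $p_{t+1}\ge p_t$ and $q_{t+1}\le q_t$. By (9), $\ell_{t+1}\ge\ell_t\ge0$, so $s_{t+1}\ge(1+1/n)s_t$. Consequently

$$z_{t+2}-z_t=s_{t+1}-s_t\ge\frac{s_t+s_{t+1}}{2n+1}\ge\delta^2(s_t+s_{t+1})=\delta(\lambda_{t+2}-\lambda_t).$$

This completes the induction. By (10), $a_t\ell_t\ge a\delta/(3e)\ge a/(41\sqrt n)$ in every period. The same bound passes to convex combinations of the experts' portfolios. □

For many assets, aggregation can hardly improve even the constant in Lemma 1.

**Theorem 4** *Let $a\le1/10$. There are numbers $\epsilon_m\to0$ as $m\to\infty$ such that*

$$(1-\epsilon_m)a\le\liminf_{n\to\infty}\frac{V_n(m)}{\sqrt{2n\ln m}}\le\limsup_{n\to\infty}\frac{V_n^{(1)}(m)}{\sqrt{2n\ln m}}\le\frac a{\sqrt{1-a^2}}.$$

*The lower bound holds even if the aggregator sees $\mathbf x_t$ before choosing its weights.*

*Proof* The last inequality is Lemma 1, and the middle one is immediate. For the first, fix a large $m$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $t$ and in the stated range of $\eta$.

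*Step 1: the assets.* Form $N=\lfloor m/2\rfloor$ pairs, leaving one spare asset if $m$ is odd. Put

$$J=\Big\lfloor\sqrt{2\ln(N/(2\ln N))}\Big\rfloor.$$

For $1\le j\le J$, assign level $j$ to $\lfloor(N/2)e^{-j^2/2}\rfloor$ pairs. Assign level 0 to the rest. Each level $j\in\{0,\dots,J\}$ then has between $(N/4)e^{-j^2/2}$ and $Ne^{-j^2/2}$ pairs. The number $M$ of pairs at level $J$ is at least $\lfloor\ln N\rfloor$.

Let $d_i$ be $J$ minus the level of pair $i$. For $\lambda\ge0$, define

$$Q(\lambda)=\sum_ie^{-\lambda d_i}\ge M,\qquad\mu(\lambda)=\frac{\sum_id_ie^{-\lambda d_i}}{Q(\lambda)}\in[0,J].$$

Both functions are nonincreasing. For an absolute constant $C_1$,

$$\lambda+\mu(\lambda)\ge J-C_1.\tag{12}$$

This is clear for $\lambda>J$. For $\lambda\le J$, the quantity $J-\mu(\lambda)$ is the mean level under weights that are proportional to $e^{-(j-\lambda)^2/2}$ up to a factor 4. Some level is within $1/2$ of $\lambda$. The mean therefore exceeds $\lambda$ by at most $4e^{1/8}\sum_j(j-\lambda)_+e^{-(j-\lambda)^2/2}\le C_1$. We take $m$ large enough that $J>C_1$.

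*Step 2: the market.* Put

$$a'=a-Jn^{-1/4},\qquad h_t=\frac{a'}{2\sqrt{t+\sqrt n}}\le n^{-1/4}.$$

In period 1, the two assets of each pair return $1\pm a'/2$. In period $t\ge2$, those of pair $i$ return $1-h_td_i\pm a'$. Each asset's sign alternates from period to period, starting with period 1. The spare asset always returns 1.

For large $n$, all price relatives lie in $[1-a,1+a]$. Equal weights on a pair of level $J$ return 1 in every period.

For $t\ge2$, the weights of EG($\eta$) are proportional to $e^{z_t-\lambda_td_i}$ on the falling asset of pair $i$, to $e^{-z_t-\lambda_td_i}$ on its rising asset, and to 1 on the spare asset. The expert returns $1-\ell_t(z_t)$, where

$$\ell_t(z)=\pi_t(z)\big(a'\tanh z+h_t\mu(\lambda_t)\big),\qquad\pi_t(z)=\frac{2Q(\lambda_t)\cosh z}{2Q(\lambda_t)\cosh z+\mathbf1\{m\text{ odd}\}}.$$

Put $y_t=z_t/(\eta a')$ and $s_t(y)=1/(1-\ell_t(\eta a'y))$. Then

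$$y_2=\tfrac12,\quad\lambda_2=0,\qquad y_{t+1}=s_t(y_t)-y_t,\qquad\lambda_{t+1}=\lambda_t+\eta h_ts_t(y_t).$$

*Step 3: every expert always favors the falling assets.* On $y\ge0$, the function $s_t$ is nondecreasing with values in $[1,10/9]$. Let $\nu_t=\sup_{y\ge0}|s_{t+1}(y)-s_t(y)|$.

The sequence $1/Q(\lambda_t)$ is monotone in $[0,1/M]$, and $\pi_t(z)$ is $\frac12$-Lipschitz in this quantity. The sequence $h_t\mu(\lambda_t)$ is monotone in $[0,Jn^{-1/4}]$. Since $1/(1-\ell)$ is 2-Lipschitz on $[0,a]$,

$$\sum_t\nu_t\le a/M+o(1).$$

We claim that, with $\omega=1/9$,

$$y_t\ge\frac{1-\omega}2-\sum_{2\le i<t}\nu_i.\tag{13}$$

For large $n$ the right side is at least $1/4$, so the induction stays in the range $y\ge0$. We have $y_2,y_3\ge1/2$. For the induction step there are two cases.

- If $y_t\le y_{t+1}$, then $y_{t+2}=y_t+s_{t+1}(y_{t+1})-s_t(y_t)\ge y_t-\nu_t$.
- If $y_t>y_{t+1}$, then $y_{t+1}<s_t(y_t)/2\le(1+\omega)/2$, so $y_{t+2}\ge(1-\omega)/2$.

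This proves (13), and in particular $1/4\le y_t\le2$. The same induction proves (13) for any $\omega$ such that $s_t(y_t)\le1+\omega$ for all $t$.

*Step 4: the loss in each period.* Note that $\pi_t\ge1-1/(2M)$. If $\eta\ge n^{-1/8}$, then for large $n$,

$$\ell_t(z_t)\ge\tfrac12a'\tanh(\eta a'/4)\ge cn^{-1/8}\ge Jh_t.$$

If $\eta<n^{-1/8}$, then $z_t=o(1)$ and $s_t(y_t)=1+o(1)$. So (13) improves to $y_t\ge1/2-a/M-o(1)$. Also $h_t\sum_{i<t}h_i\le a'^2/2$, which gives $h_t\lambda_t\le(1+o(1))\eta a'^2/2$. Hence

$$a'\tanh z_t\ge(1-o(1))\eta a'^2y_t\ge(1-2a/M-o(1))h_t\lambda_t.$$

Combining the two ranges and using (12), we obtain for every $\eta>0$ and $t\ge2$,

$$\ell_t(z_t)\ge(1-1/M-o(1))(J-C_1)h_t.$$

This bound passes to convex combinations, and every expert returns 1 in period 1. Since $\sum_{t=2}^nh_t=(1-o(1))a\sqrt n$, every aggregator has regret at least

$$(1-1/M-o(1))(J-C_1)a\sqrt n.$$

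Finally, $M\to\infty$ and $J/\sqrt{2\ln m}\to1$ as $m\to\infty$. □

Use Theorem 3 for bounded $m$, Theorem 4 for large $m$, and Lemma 1 for the upper bound. For every $m\ge3$, every $k\ge1$ and all $n\ge n_0(m,a)$, they give

$$c\sqrt{n\ln m}\le V_n(m)\le V_n^{(k)}(m)\le C\sqrt{n\ln m}.$$

This completes Table 1. For $a\le1/10$, the ratio of the two limiting constants in Theorem 4 is $\sqrt{1-a^2}>0.994$.

## 6 Conclusion

This paper determines how much aggregation over learning rates can improve the worst-case performance of EG. With two assets, RAEG reduces the regret from order $\sqrt n$ to order $\ln^2n$. It is optimal in order both with unlimited experts and with each fixed number of them. With three or more assets, no weighting rule improves the order $\sqrt n$, even with foresight, restarts or other convex links.

Within the family studied here, a better guarantee cannot come from better nonnegative weights. It requires a change of model, such as second-order experts, negative weights or feedback from the aggregator to the experts. The exact leading constant for each fixed $m$, and the factor $\sqrt{1-a^2}$ in Theorem 4, remain open.
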